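# An Impossibility Result for Terminating Plans With Loops in Stochastic Mazes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that moves at random finds the goal of a maze if there is one, and runs forever if there is none. We ask whether a finite-state controller can also know when to give up. We consider finite planar grid mazes and controllers with a compass, wall sensors, a marked start cell, and any fixed number of markers that can be dropped but not picked up. Arbitrary randomisation and finite-state local noise are allowed, and running time is unrestricted.

We prove that such a controller can terminate with probability at least α in every maze, and reach the goal with probability at least β in every maze that has one, if and only if α + β ≤ 1. The core of the proof is a nondeterministic counterpart of Budach's trap theorem. In contrast, with reliable moves, fair coins and one marker that can be picked up, α = 1 and any β < 1 are attainable in expected polynomial time.

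**Keywords:** Plans with loops; Generalized planning; Stochastic domains; Termination; Automata in mazes

## 1. Introduction

The attraction of a plan with loops is that a few controller states can serve environments of every size. Treszkai and Belle [15] illustrate this with an agent in a hall of unknown length, and show how to synthesize finite-state controllers (FSCs) when actions are noisy. Their specifications bound two quantities from below: the likelihood **LTER** of stopping, and the likelihood **LGT** of stopping at a goal. Their algorithm is sound and complete for one finite environment and a given number of controller states. It does not tell us which specifications a single controller can meet across a whole family of environments.

We answer this question for the classical family, the finite mazes of the plane. There are three desiderata:

- **D1.** If the goal is reachable, the controller should stop there with probability at least α-independent level β.
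- **D2.** Whether or not it is reachable, the controller should stop with probability at least α.
- **D3.** The same controller should work in every maze.

Without randomness, Budach's theorem [5] makes D1 and D3 incompatible for β > 0. A random walk removes this obstacle. Tossing one coin to choose between stopping at once and walking at random then meets all three desiderata whenever α + β ≤ 1. One might hope for much more. A loop that repeats an unlikely experiment is a very slow clock [7], and in the plane such a clock can be tied to the size of the maze (Section 3).

Our main result is that **the single coin toss is optimal**, even with a marked start and any fixed number of unrecoverable markers. For instance, the figures in the sample specification of [15], 80% termination and 60% goal likelihood, cannot be guaranteed by any such controller. Along the way we prove that no nondeterministic finite automaton with a marked start can certify the absence of a goal in all goal-free mazes.

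## 2. Problem formalisation

**Definition 1.** A *maze* is a finite set of cells of $\mathbb Z^2$, connected under horizontal and vertical adjacency. An *instance* is a maze with a start cell $A$ and at most one goal cell $B\ne A$. It is *solvable* if $B$ is present. A goal that is walled off counts as absent.

**Definition 2.** A *walker with $k$ markers* has finitely many states, one of them initial. At each step it sees which of its four neighbours belong to the maze, whether its cell is $A$ or $B$, and which markers lie there. Given its state and this view, it draws a next state and an action. It may move to a neighbouring cell of the maze, wait, drop a marker not used before, or stop. The probabilities are arbitrary reals that do not depend on the instance.

An FSC in the sense of [15], combined with noisy actions or sensors, is a walker whenever the noise depends only on the view, the action and finitely many hidden states. An example is the noise considered there in which each move silently fails with probability 1/2.

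**Definition 3.** On an instance, **LTER** is the probability that the walker stops, and **LGT** is the probability that it stops at $B$.

**Problem 1.** For which $\alpha,\beta\in[0,1]$ is there a walker with **LTER** $\ge\alpha$ on every instance and **LGT** $\ge\beta$ on every solvable instance?

## 3. Termination with a recoverable marker

We first show how little must be added to the model to solve the problem.

**Theorem 1.** *For every $\beta<1$ there is a finite-state controller with reliable moves, fair coins and one marker that can be picked up, which has* **LTER** $=1$ *on every instance and* **LGT** $\ge\beta$ *on every solvable instance. Its expected time is polynomial in the number $n$ of cells.*

*Proof.* Wall following splits the blocked sides of cells into closed contours, which an FSC can trace in either direction. One lap of the outer contour makes a net $4$ quarter turns, and one lap of any other makes $-4$. Counting modulo 3 distinguishes the two (cf. [3]). The outer contour has length $\ell\ge4\sqrt n$, because it is at least as long as the perimeter of the bounding box.

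Assume $n>1$. The controller stops whenever it sees $B$. It first walks at random. At each cell with a blocked north side, it drops the marker and traces the contour through that side. It recovers the marker and walks on unless the contour is the outer one.

It then repeats the following round, for a fixed $r\ge2$.

1. Walk at random until the marker is reached again.
2. Run $r$ trials. A trial takes one step forward along the contour, then fair random steps along it until it returns to the marked side. It succeeds if its last step is forward, which has probability $1/\ell$.
3. Stop if all trials succeeded.

This terminates almost surely. Step 1 meets $B$, if present, with probability at least $1/(4n)$. Indeed, this probability is the reciprocal of the degree times the effective resistance [12]. So the probability of giving up on a solvable instance is at most $4n\ell^{-r}\le4^{1-r}$. The expected number of rounds is at most $(4n)^r$, and each round, like the first phase, takes expected polynomial time [1]. ∎

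Thus a single landmark on the outer wall is enough. A trap has to keep all markers away from that wall, and it has to defeat clocks based on arbitrarily unlikely runs. We therefore begin by analysing which runs are possible at all.

## 4. The structure of looping runs

Fix a walker. A *commitment* is a drop or a stop. Until Section 5.4, mazes contain no start, goal or markers. Each commitment is replaced by a switch to a new state, the *ghost*, which performs a simple random walk forever. A *run* is a finite sequence of steps of positive probability.

### 4.1. Pieces and rows

A *crossing* of a cut between two horizontally adjacent cells consists of a direction, east or west, and the state just after the move. Let $U$ be the finite set of crossings. The cuts bounding a fragment of a maze are its *ports*. The *behaviour* of the fragment records which entering crossings are joined to which leaving crossings by runs inside it. We write $\equiv$ for equality of behaviours. Replacing a fragment by an equivalent one preserves reachability outside it.

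The behaviour of a straight corridor, horizontal or vertical, is eventually periodic in its length. Fix $\lambda\ge2$ such that, in each orientation, corridors of $\lambda-1,2\lambda-1,\dots$ cells are equivalent.

A *layout* is a connected graph whose edges have compass directions, with at most one edge in each direction at each vertex. Vertices stand for cells and edges for such corridors. Ports are horizontal half-edges, always cut immediately west of a vertex. The walker can run on a layout whether or not it is embedded. Any plane drawing, scaled so that its vertices lie in $\lambda\mathbb Z^2$, gives a maze with the same reachability between crossings.

- A *block* is a layout drawn in a rectangle, with two ports leaving its left and right sides at the same height.
- A *piece* is a finite tree layout with blocks inserted in some horizontal edges.
- A *cap* is a piece with one port, such as a dead end.

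Every piece can be drawn: give edges at depth $j$ length $3^{-j}$ and make the blocks tiny. A two-port piece can then be extended to a block by routing corridors from its ports to opposite sides of a surrounding rectangle.

**Lemma 1.** *There is a block $e$ with $ee\equiv e$ such that, for every piece $G$ with one west and one east port, some power of $eGe$ is equivalent to $e$.*

*Proof.* The behaviours of these pieces form a finite semigroup $S$ under concatenation. Take a piece in its minimal ideal, extend it to a block, and let $e$ be an idempotent power. For an idempotent $e$ in the minimal ideal of a finite semigroup, $eSe$ is a finite group with identity $e$ [9]. ∎

A *row* is a concatenation of at least two copies of $e$. The cuts between its copies are *checkpoints*. Since $ee\equiv e$, any nonempty stretch of copies may be lengthened or shortened. To *open* a piece, attach a half-infinite row, called a *leg*, at each port. To *cap* a port, attach a row and then a cap. A run uses only finitely much of each leg, so capping ports does not destroy runs between the remaining ports.

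### 4.2. Movers

Draw an arc $u\to v$ on $U$ if a walker entering a copy of $e$ by $u$ can next leave it by $v$. Write $u\succeq v$ if $v$ is reachable from $u$. The strongly connected components are *classes*. A walk in this graph describes a run in an infinite row, and so has a displacement.

A *mover* is a class together with a direction in which some closed walk of the class has positive displacement. Such a class is *mobile*. We apply $\succeq$ also to classes and movers. The *rank* of $u$ is the number of mobile classes $K$ with $u\succeq K$. Comparable mobile classes of equal rank are equal.

Two observations will be used throughout.

- **M1.** In a row, any crossing of a mover's class at a checkpoint reaches any crossing of that class at any checkpoint further in the mover's direction. To see this, repeat the closed walk and then adjust the number of copies.
- **M2.** Every traversal of a row of $|U|+2$ copies contains a checkpoint crossing of a mover heading the same way. Indeed, two first arrivals at checkpoints have the same crossing.

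Let $x$ be a mover entering an open piece and $y$ a mover leaving it, possibly by the same port. We say that $x$ *leads to* $y$, written $x\leadsto y$, if a run joins a checkpoint crossing of $x$ to one of $y$ on the respective legs. By M1, the particular crossings and checkpoints do not matter. Also, if $x\succeq y$, then $x$ can turn into $y$ within a leg or a long row.

Suppose pieces are joined by rows. By M1, every chain $x_0\leadsto x_1\leadsto\cdots$ through consecutive pieces is realised by a run. Conversely, after the rows are lengthened, M2 turns every run into such a chain, with one mover for each traversal of a row.

### 4.3. Passing through a piece

**Lemma 2.** *Let $G$ be a piece with two ports $a,b$. There is an order automorphism $\pi=\pi_{ab}$ of the mobile classes such that $K$ can move inward at $a$ exactly when $\pi(K)$ can move outward at $b$. In the open piece:*

1. *a run from $u$ on leg $a$ to $v$ on leg $a$ has $u\succeq v$;*
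2. *a run from a mobile class $K$ on leg $a$ to $v$ on leg $b$ has $\pi(K)\succeq v$;*
3. *$x\leadsto\pi(x)$ for every mover $x$ entering at $a$.*

*The same holds with the ports exchanged and $\pi_{ba}=\pi^{-1}$.*

*Proof.* Write concatenations in the order of travel from $a$ to $b$. Let $f$ and $f'$ denote $e$ as traversed on legs $a$ and $b$. Choose a corridor $G'$ leading from the direction of $f'$ to that of $f$, and put $P=fGf'$ and $R=f'G'f$. By Lemma 1, $(PR)^m\equiv f$ and $(RP)^m\equiv f'$ for some $m$.

In the periodic line $\cdots PRPR\cdots$, let $a_0,b_0$ be the ends of one copy of $P$. Let $a_j,b_j$ be their shifts by $jm$ periods. Observed at the cuts $a_j$ alone, or at the cuts $b_j$ alone, the line is equivalent to an infinite row. Observed at $a_j$ for $j\le0$ and $b_j$ for $j\ge0$, it is equivalent to the open piece.

Record successive crossings of all these cuts, forgetting $j$. This gives a graph on two copies of $U$, in which reachability within either copy is $\succeq$. A closed walk of nonzero displacement meets both copies. So each strongly connected component containing such a walk consists of one mobile class from each copy, and these have the same directions of travel. This matching is $\pi$.

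It preserves the order, and statements 1 and 2 follow. For statement 3, move within the component to the second copy of $U$, then advance to some $b_j$ with $j\ge0$. ∎

We call $\pi$ a *transport*. It acts on movers, taking those entering or leaving at $a$ to those leaving or entering at $b$, respectively. Transports preserve rank.

The *orbits* of movers are generated by $x\sim\pi(x)$. Transports along U-turns show that each orbit has equally many eastward and westward movers. Let $\sqsupseteq$ be the transitive relation generated by $\succeq$ and all pairs $(K,\pi(K))$. Rank does not increase along $\sqsupseteq$.

A passage $x\leadsto y$ through a piece is *tight* if it joins different ports and preserves rank. By Lemma 2, we then have $y=\pi(x)$ however the other ports are capped.

### 4.4. Returning from a dead end

A pair of movers $(y,w)$ is *realised* if $y\leadsto w$ in some cap. It is *essential* if, in addition, $y\not\succeq w$.

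Transports preserve both properties. If a cap realises $(\pi x,\pi x')$, then $G$ followed by that cap realises $(x,x')$. This injects the realised pairs with one initial heading into those with another. All four combinations of headings occur, so these injections are bijections.

**Lemma 3.** *Every realised pair $(y,w)$ satisfies $y\sqsupseteq w$.*

*Proof.* We may assume that the pair is essential. We may also assume it is *extremal*: no other essential pair $(y',w')$ with the same headings has $y\succeq y'$ and $w'\succeq w$. Let $\mathcal P$ be its closure under transports and their inverses. All pairs of $\mathcal P$ are extremal, and every mover in the orbit of $y$ is the first component of one of them.

Fix a piece $J$ with three ports. A pair *enters at* a port if its first component points inward there, and *sits at* the port if its first component points outward.

*Claim.* Name the ports $a,b,c$ in any order, and let $\pi$ be the transport from $a$ to $b$ with a dead end at $c$. Suppose $(x,x')\in\mathcal P$ enters at $a$. Then there are $(y_1,w_1),(y_2,w_2)\in\mathcal P$, sitting at $b$ and $c$ in some order, such that in $J$
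$$x\leadsto y_1,\qquad w_1\leadsto y_2,\qquad w_2\leadsto x'. \tag{1}$$
The pair sitting at $b$ is $(\pi x,\pi x')$.

To prove this, cap $c$ by the dead end and $b$ by a cap realising $(\pi x,\pi x')$. Then $x\leadsto x'$. Take a shortest chain witnessing this, and let $(y_i,w_i)$ be its successive visits to the caps.

Suppose visits $i$ and $j\in\{i+1,i+2\}$ use the same cap. Lemma 2(1), applied with the other cap in place, gives $w_i\succeq y_j$. The two visits could then be merged. So there are at most two visits, and they use different caps.

If a cap were unused, or if $y_i\succeq w_i$, we could leave that port open. Lemma 2(1) would then give $x\succeq x'$, which is false. So there are exactly two visits, both essential. Finally, let $\pi_i$ be the transport from $a$ to the port of visit $i$, with the other cap in place. Lemma 2(2) gives $\pi_i x\succeq y_i$ and $w_i\succeq\pi_i x'$. Extremality forces equality, proving the claim.

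Now suppose $y\not\sqsupseteq w$. Consider two properties of a pair of $\mathcal P$ sitting at a port:

- **(F)** a mover in the orbit of $y$, at another port, leads to its first component;
- **(L)** its second component leads to a mover in the orbit of $w$, at another port.

No pair has both. Otherwise, attaching a cap that realises it and applying Lemma 2 would give $y\sqsupseteq w$. In (1), the first pair has (F) and the last has (L).

Choose a pair $(y_b,w_b)$ with (F), and call its port $b$. The claim applies to it from both $a$ and $c$, and it must come first both times. Hence
$$x_a\leadsto y_b,\quad w_b\leadsto y_c,\qquad x_c\leadsto y_b,\quad w_b\leadsto y_a,$$
where subscripts denote ports, $x_a,x_c$ are in the orbit of $y$, and $y_a,y_c$ are first components of pairs with (L).

With $b$ capped to realise $(y_b,w_b)$, we have $x_a\leadsto y_a$, so $x_a\succeq y_a$. Their ranks agree, so their classes agree. The same holds for $x_c$ and $y_c$.

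The passages into $y_b$ are tight. Therefore $y_a$ and $y_c$ are both transported to the same mover $\bar y$, which has the class of $y_b$ and enters at $b$. This mover is in the orbit of $y$, so by the claim it has a tight passage to $a$ or to $c$. That passage ends in $y_a$ or $y_c$. The corresponding pair has both (F) and (L), a contradiction. ∎

**Lemma 4.** *In any layout with rows inserted in some edges, a run from a checkpoint crossing $u$ to a checkpoint crossing $v$ has $u\sqsupseteq v$.*

*Proof.* Treat the rows as edges and lift the run to the universal cover. It lies in a finite piece. Split it wherever it crosses its initial or final checkpoint. Each segment stays between these checkpoints or is an excursion into a cap.

A segment contained in one row follows $\succeq$. For the others, lengthen the rows and use M2. A passage between the checkpoints begins by descending along $\succeq$ to a mover, and Lemma 2(2) applies. A segment between them that returns to its starting checkpoint is covered by Lemma 2(1). An excursion that reaches a cap contains a mover in its first outward traversal and one in its last inward traversal, and Lemma 3 applies to these two. ∎

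### 4.5. Two kinds of orbit

An orbit is *free* if, in every piece, each of its entering movers has a tight passage to every other port. Otherwise it is *guided*. The random walk and the wall follower are the respective examples.

**Lemma 5.** *A free orbit consists of the two directions of one class $K$, which every transport fixes. Consequently $K\sqsupseteq v$ implies $K\succeq v$.*

*Proof.* Call a two-port piece *straight* if it can be drawn in a rectangle with its ports on the left and right sides. For straight $G$, build a block that forks into two branches and merges them again. The upper branch contains $G$ between two rows, and the lower branch contains only a row.

A free mover passes tightly along either branch, so by Lemma 2 the two results agree. The lower result does not depend on $G$. Hence all straight pieces act alike on the orbit, and taking $G=e$ shows that they act as the identity.

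Next, build a block that forks into three branches carrying rows. Join two branches by a U-turn and let the third lead to the other port. Passages between the stem and a branch are transports of straight pieces. So a free mover $x$ can go round the U-turn and leave by its entry port as $\pi(x)$, where $\pi$ is the transport of the U-turn. Lemma 2(1) gives $x\succeq\pi(x)$, so their classes agree. This applies to both U-turns, in either direction.

Finally, extend an arbitrary two-port piece to a straight one by corridors, with rows on their horizontal sections. Each vertical section forms a straight piece or a U-turn. These preserve the class of a free mover, as does the whole extension. Hence so does the original piece.

The last assertion holds because transports fix $K$ and preserve $\succeq$. ∎

We call such a $K$ a *free class*. Among pieces joined by rows, it can travel from any of its crossings at one checkpoint to any of its crossings at another.

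**Lemma 6.** *Let $O$ be a guided orbit.*

1. *In a piece with at least two ports, tight passages form a bijection from the entering to the leaving movers of $O$.*
2. *Every cap realises a bijection from the entering to the leaving movers of $O$ that consists of essential pairs.*
3. *In a three-port piece, let $x\leadsto y$ be tight from $a$ to $b$, and let $(y,w)$ be essential. Then $w$ has no tight passage from $b$ to $a$.*

*Proof.* For statement 3, suppose $w\leadsto x'$ were such a passage. Capping $b$ so as to realise $(y,w)$ gives $x\succeq x'$. But $(y,w)$ is a transport of $(x,x')$, so $y\succeq w$, a contradiction.

For statement 1, first note that every entering mover $x$ has some tight passage. Cap all ports except its own and one other, and take a chain from $x$ to its transport. By Lemma 4, rank is constant along the chain, so its first passage is tight.

Since $O$ is guided, in some such chain for some $x\in O$ the caps cannot all be dispensed with. The first essential visit to a cap gives an essential pair $(y,w)$ of equal ranks. We have $y\in O$, because earlier visits can be replaced by turns within legs. By transport, every $y\in O$ begins an essential pair of equal ranks.

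Suppose two entering movers had tight passages to the same $y\in O$. They enter at different ports, since transports are injective. Cap all but the three ports involved. The partner $w$ of $y$ has a tight passage to one of the two entry ports, contradicting statement 3. Thus each entering mover has at least one successor, and each leaving mover has at most one predecessor. Their numbers are equal, so statement 1 follows.

For statement 2, attach the cap at port $b$ of a three-port piece. Let $y\in O$ leave at $b$, let its predecessor $x$ enter at $a$, and let $c$ be the third port. By statement 1, a chain from $x$ to $z=\pi_{ac}(x)$ needs the cap. Merging visits as in Lemma 3 gives
$$x\leadsto y\leadsto w\leadsto z,$$
where the outer passages are tight and $(y,w)$ is essential. So $w\in O$. Moreover, $w$ determines $z$, then $x$, then $y$. The map $y\mapsto w$ is therefore injective, hence bijective. ∎

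Consider pieces with one or three ports, joined by rows. Following the bijections of Lemma 6 gives a deterministic, reversible motion of the movers of $O$. Its trajectories, which we call *strands*, are realised by runs. They obey the following rule.

> **Rotation.** If a strand passes a three-port piece from $a$ to $b$, and a finite tree of pieces with no open port lies beyond $b$, then it returns from that tree and passes from $b$ to the third port.

By Lemma 6(3), it suffices to show that a strand returns from such a tree by an essential pair. For a leaf this is Lemma 6(2). For a larger tree, induction and Lemma 6(3) show that the strand visits one subtree, then the other, and then leaves. Its pair at the root is a transport of its pair at the first subtree, and so is essential.

## 5. Building the trap

### 5.1. Stopping guided movers

Let $m=|U|!$. The *ring* has two vertical columns of $m+1$ vertices each, joined at the top and bottom as follows.

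```
    •                   •
    T'────────J─────────T
    │    inner stalk    │
    T'─(J)         (J)──T
    ⋮                   ⋮
    T'────────J─────────T
    •    outer stalk    •
```

Each $J$ has edges west, east and south. The south edges of the two joining vertices are the *stalks*. A dot is a dead end, and $(J)$ is a copy of $J$ whose other two edges lead to dead ends. Put a row in every edge, using one fixed detour with a horizontal section for vertical edges. Removing the rows leaves one piece per vertex, and vertices with the same directions give the same piece.

**Lemma 7.** *If a mover entering by one stalk leads to a mover of the same rank leaving by the other, then it is free.*

*Proof.* Fix a guided orbit. The six passages between the edges of $J$ fall into two cyclic orders, which we call *senses*. Each mover entering or leaving $J$ belongs to one tight passage, and so has a sense.

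We show that a strand that travels along a column reaches the other $J$ with the sense it had on leaving. Let $H$ be the tree formed by a column vertex $T$, its neighbour $J$, and four dead ends. Its strands are closed, and by rotation each has a single sense at $J$. A strand of $H$ that enters $T$ from the north next leaves it to the south, possibly after visiting $J$. This defines a permutation $Y$ of the southbound movers, with $Y^m$ the identity.

Now let a strand of the ring enter the top $T$ from $J$. It follows a closed strand $\gamma$ of $H$ until it leaves $T$ southward, as a mover $y$. After the $m-1$ intermediate vertices, it enters the bottom $T$ as $Y^{m-1}(y)=Y^{-1}(y)$. This mover also lies on $\gamma$. So the strand follows $\gamma$ into the bottom $J$, and its sense is unchanged. The same argument applies upward and in the other column.

Suppose a strand enters by a stalk and passes $J$ from south to east. It passes the other $J$ from east to west, returns to the first $J$ from the west, and leaves by the same stalk. The other sense is symmetric.

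Cut the ring at a column edge and join many copies end to end, leaving all stalks open. The result is a piece. The strand lifts to a tight passage between two different copies of its stalk. A rank-preserving run to the other stalk would lift to a second tight passage from the same mover, contradicting Lemma 6(1). ∎

### 5.2. Hiding the outside

A *shield* consists of $|U|$ nested rings, with a corridor joining the outer stalk of each to the inner stalk of the next. Its ports are the free ends of the innermost and outermost stalk rows. Call the inner port $c$. An *excursion* starts by entering the shield at $c$ and ends, if ever, at the next crossing of $c$.

**Lemma 8.** *Attach any finite layout to the outer port of a shield.*

1. *Once its rows are lengthened, every passage through the shield contains a checkpoint crossing of a free class.*
2. *Every completed excursion can be replaced by one that has the same first and last crossings and stays inside the shield.*

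*Proof.* A passage gives a chain of movers whose ranks lie in $\{1,\dots,|U|\}$ and never increase. The chain crosses all $|U|$ rings, so it crosses one without losing rank. Lemma 7 gives statement 1.

For statement 2, lengthen the rows and suppose the excursion leaves by the outer port. It crosses a checkpoint in a free class $K$ before its first exit, and in a free class $K'$ after its last return. Lemmas 4 and 5 give $K\succeq K'$. Replace the part between these crossings: travel in $K$ to the middle of a row of the shield, turn into $K'$, and travel in $K'$ to the second crossing. Then shorten the rows again. ∎

### 5.3. Making round trips unlikely

**Lemma 9.** *Fix a drawing of a shield and $\eta>0$. A two-port tail can be attached outside it with the following property. Whatever finite layout is attached beyond the tail, an excursion has probability at most $\eta$ of passing the far end of the tail and later returning to $c$.*

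*Proof.* Fix one drawing $W$ of $e$. In an infinite row of copies of $W$, successive crossings form a Markov chain on $U$, with an extra absorbing state for "no further crossing". Call its recurrent classes within $U$ *closed*. They are classes with no outgoing arcs.

On a closed class $K$, let $P$ be the transition matrix. Let $\sigma$ be $+1$ on eastward crossings and $-1$ on westward ones, and let $\mu_K$ be its stationary mean. Choose $h\ge0$ with $h-Ph=P\sigma-\mu_K$. If crossing $u$ enters copy number $X$, then $X+h(u)$ has expected increment $\mu_K$. The maximal inequality for nonnegative supermartingales gives a constant $C$ such that:

> (∗) If $\mu_K\le0$, an eastward crossing in $K$ is followed by an advance of $n$ copies, before the same cut is recrossed, with probability at most $C/n$. The same holds westward if $\mu_K\ge0$.

Suppose an excursion crosses a checkpoint beyond the shield in a closed class $K$, and later returns to $c$. By Lemmas 4 and 8(1), $K\sqsupseteq K'$ for a free class $K'$. As $K$ has no outgoing arcs, it must be mobile of rank 1. So $K'$ is obtained from $K$ by transports alone, and Lemma 5 gives $K=K'$. Thus $K$ is free. By Lemmas 4 and 5, all later checkpoint crossings of the excursion lie in $K$.

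The tail leads to the east of the shield and continues as an eastward row of $n_2+1$ copies of $W$. It then makes a U-turn and runs westward, above everything else, as a row of $n_3+1$ copies. We choose $n_1<n_2$ and $n_3$ in turn, to cover three exhaustive cases.

*The excursion reaches checkpoint $n_1$ of the first row without entering a closed class in that row.* Consider its first arrivals at checkpoints numbered by multiples of $|U|+1$. At each, it has a fixed positive chance of entering a closed class, or ceasing to cross, within $|U|$ crossings. So this case has probability at most $\eta/3$ for large $n_1$.

*It has entered a free closed class with $\mu_K\le0$.* From every crossing of $K$ at checkpoint $n_1$, some run reaches $c$ without going beyond the next copy. The expected number of these crossings in an excursion is therefore bounded independently of $n_2$ and $n_3$. One of them must be followed by an advance to checkpoint $n_2$. By (∗), this case has probability at most $\eta/3$ for large $n_2$.

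*It has entered a free closed class with $\mu_K>0$.* Apply the same argument at the first checkpoint of the westward row. The expected number of crossings there is bounded independently of $n_3$. By (∗), this case has probability at most $\eta/3$ for large $n_3$. ∎

### 5.4. The limits on termination and goal likelihood

We now restore the start cell, the markers and the stop action. The shield alone settles the nondeterministic question.

**Theorem 2.** *For every nondeterministic finite automaton that senses walls and the start cell, and has no markers, there is a maze with a start $A$ and a cell $z$ such that, if some run stops, then some run stops without visiting $z$.*

*Proof.* Give every transition positive probability. Put $A$ inside a shield, joined to $c$, and attach a dead end $z$ outside. Apply Lemma 8(2) to each excursion of a stopping run. If the run stops during an excursion, first complete that excursion as the ghost. Its replacement also returns as the ghost, and so contains a stop. ∎

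**Theorem 3.** *For every walker with $k$ markers and every $\varepsilon>0$, there is an instance without a goal, and a cell $z$ in it, such that*
$$\Pr(\text{the walker visits } z \text{ and stops})\le\varepsilon .$$

*Proof.* We build mazes $M_0\subset\dots\subset M_{k+1}$, each with one port leaving its bounding box. The first is $A$ with a short corridor. To obtain $M_{i+1}$, surround $M_i$ by a sufficiently large shield, join its port to $c$, and add a tail from Lemma 9 for a value $\eta_i$ chosen below. Make the last row of the tail long enough to protrude. Finally, attach a dead end $z$ to $M_{k+1}$.

Suppose that the walker and all dropped markers are in $M_i$. Let $E_i$ be the event that another commitment occurs, but only after the walker has left $M_{i+1}$. Until that commitment, the markers stay fixed and everything beyond the port $c$ of this shield is unmarked.

Call an outward crossing of $c$ *live* if a commitment is reachable from it in the final maze. As in Theorem 2, Lemma 8(2) shows that a commitment is then reachable without going beyond the shield. There are finitely many crossings and marker placements. Hence each live crossing is followed by a commitment within $L$ steps with probability at least $\delta$. Here $L$ and $\delta>0$ can be chosen from the shield and its interior alone. The expected number of live crossings before the commitment is at most $L/\delta$.

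On $E_i$, the excursion that first leaves $M_{i+1}$ almost surely starts with a live crossing. Either it returns to $c$, or it contains the commitment and returns almost surely when continued as the ghost. Lemma 9 therefore gives
$$\Pr(E_i)\le \eta_iL/\delta .$$
Since $L$ and $\delta$ do not depend on the tail, we can choose $\eta_i$ to make this at most $\varepsilon/(k+1)$.

A stopping run makes at most $k+1$ commitments. Apply the bound at the start and after each drop. Outside an event of probability $\varepsilon$, for every $j$, the $j$th commitment either never occurs or occurs before the walker leaves $M_j$. In that case a walker that stops has not visited $z$. ∎

In particular, no walker achieves a positive likelihood, uniformly over mazes, for the task "visit every cell and stop". We can now solve Problem 1.

**Theorem 4.** *Fix $k\ge0$ and $\alpha,\beta\in[0,1]$. There is a walker with $k$ markers that has* **LTER** $\ge\alpha$ *on every instance and* **LGT** $\ge\beta$ *on every solvable instance if and only if $\alpha+\beta\le1$.*

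*Proof.* **Sufficiency.** Stop at once with probability $\alpha$. Otherwise walk at random and stop at $B$.

**Necessity.** Take the instance and the cell $z$ from Theorem 3. The walker stops without visiting $z$ with probability at least $\alpha-\varepsilon$. Now place the goal at $z$. These runs keep their likelihoods and all miss the goal. Hence $\beta\le1-\alpha+\varepsilon$ for every $\varepsilon>0$. ∎

## 6. Related Work

The two likelihoods go back to Belle and Levesque [2]. Treszkai and Belle [15], extending the search of Hu and De Giacomo [10], synthesize controllers that meet bounds on both in a given environment. Theorem 4 concerns controllers of any size that must meet the bounds in all mazes.

The closest earlier results concern deterministic automata:

- Budach [5] proved that no finite automaton searches all planar mazes. Müller [13] bounded the number of components that a trap needs.
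- Hoffmann [8] showed that one movable pebble is insufficient, whereas Blum and Kozen [3] showed that two suffice.
- Bull and Hemmerling [6] showed that halting automata cannot search even all simply connected mazes.
- Rollik [14] trapped teams of automata in planar graphs without a compass.

A trap that keeps an automaton away from a cell cannot do so for a random walk [1]. To our knowledge, the nondeterministic and probabilistic statements in Theorems 2–4 are new.

Several ideas are borrowed. Kilibarda [11] reduces deterministic automata in labyrinths to hand-on-wall rules, and our guided orbits play a similar role. The use of idempotent patterns to analyse nondeterministic walking automata follows Bojańczyk and Colcombet [4]. The use of repeated rare events by finite automata goes back to Freivalds [7].

## 7. Conclusions and Discussion

Randomness lets a plan with loops find the goal of every solvable maze. With finite memory, local sensing and a bounded supply of unrecoverable markers, it does not tell the plan when to give up. In the worst case, every gain in termination likelihood costs the same amount of goal likelihood. Adding controller states or running time does not change this. With reliable moves and fair coins, one recoverable marker almost removes the conflict.

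Two questions remain. We have not tried to minimise the traps, and their smallest size would indicate how far testing on bounded mazes can be trusted. We also do not know whether one recoverable marker permits $\alpha=\beta=1$, or whether the small error in Theorem 1 is unavoidable.
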